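# Approximating Optimal Robust Simplifications for Linear Classifiers: A Tight Quasi-Polynomial Bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Telle, Ferri and Håvardstun explain the classification of a time series by a piecewise linear simplification that balances error, number of segments and robustness to random perturbations. Their algorithm runs in polynomial time under a gap condition. We determine how well the optimum can be approximated without that condition, when the classifier is linear and robustness is an exact probability. Assuming the Exponential Time Hypothesis (ETH), additive error $\delta$ cannot be reached in time $(n/\delta)^{o(\log(1/\delta))}$ on series of length $n$. This holds for every fixed positive rational choice of the balancing factors and the perturbation size, and already for the classifier that tests the sign of the mean. Conversely, for fixed factors and any explicitly given linear classifier, time $(1/\delta)^{O(\log(1/\delta))}$ times a polynomial in the input size suffices. In this setting, under ETH, error $1/n$ takes time $n^{\Theta(\log n)}$, and the limit of polynomial time is error $2^{-\Theta(\sqrt{\log n})}$.

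**Keywords**

Time Series, XAI, Simplification, Lower Bounds, Exponential Time Hypothesis

## 1. Introduction

A few straight lines are easier to read than a raw time series, so they can help explain the decision of a Time Series Classifier (TSC). In [1], Telle, Ferri and Håvardstun turn this idea into the Optimal Robust Simplification (ORS) problem. A simplification must keep the class of the original series. It pays for its squared error, its number of segments, and its *fragility*, the chance that a random perturbation changes the class.

Their algorithm lists the cheapest simplifications under the first two terms and then reranks them. It is polynomial when the cheapest and the $n^c$th cheapest differ by at least the weight given to fragility, for a constant $c$ [1, Theorem 4]. For a black-box classifier one expects to need some such condition. For a simple, known classifier one might instead hope to put robustness inside the dynamic program.

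We show exactly how far this hope goes for approximation under linear classifiers. The obstacle already appears for the *mean classifier*, which asks whether the average value is nonnegative. Under ETH, and with fragility taken as an exact probability, no algorithm finds an optimal simplification for it in time $n^{o(\log n)}$, or even one within $1/n$ of optimal (Theorem 7). The values in our hard series are bounded and have $O(\log n)$ bits.

The mean classifier is also a nearest-neighbour rule with two constant prototypes, and a two-filter ReLU network with average pooling, so the lower bound covers those models too. Theorem 9 gives a matching approximation algorithm for all linear classifiers. That algorithm becomes fully polynomial when fragility has weight zero, so robustness is the source of the difficulty.

The proof uses the particular perturbations of [1], where a pivot influences the mean in proportion to the length of its two segments. Moving pivots slightly changes fragility, to second order, by a quadratic form. We make this form test whether the displacements encode a polynomial of low degree. Such a polynomial is periodic modulo every large prime, and these periodicities carry the bits of a Boolean formula between pivots. In this way $O(\log n)$ segments encode $\Theta(\log^2 n)$ Boolean variables.

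After related work and definitions, we prove the lower bound in Section 4 and give the algorithm in Section 5. We end with open questions.

## 2. Related Work

The closest work is [1]. In [2], Håvardstun et al. compare simplification algorithms experimentally, and we borrow their word *loyal* for a simplification that keeps the class. Hardness is known for geometric curve simplification [3, 4] and for probabilistic explanations of Boolean circuits [5]. Those results depend on the distance measure or on an expressive classifier. We know of no published lower bound for ORS.

Tail probabilities of sums of independent variables are well studied in stochastic optimization. In [6], Li and Yuan give approximation schemes that separate heavy from light items and enumerate additive signatures. In [7], De combines dynamic programming with moment matching [8]. He obtains quasi-polynomial dependence on $1/\delta$ for knapsack with Bernoulli sizes, and time $n^{\tilde O(1/\delta^2)}$ for a class that includes uniform sizes. Diakonikolas, Kane and Stewart [9] use Fourier methods to bound covers of such sums in the integer case. Our algorithm adapts these ideas to ORS.

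Our lower bound routes a formula through a small graph, as Marx does in [10], and derandomizes the routing as in Raghavan [11]. Embedding into a general sparse graph loses a logarithmic factor in the exponent. We avoid that loss by letting one polynomial simulate a graph of large degree. Fitting polynomials to lists of values is the setting of polynomial reconstruction [12]. The Fourier treatment of absolute moments is familiar from Haagerup [13].

## 3. Standard definitions

A time series is a vector $y\in\mathbb Q^n$, observed at times $1,\dots,n$. A *selection* is a set $S=\{i_1<\dots<i_{k+1}\}$ of times, with $k\ge1$. Its simplification $y^S$ joins consecutive selected points by lines and prolongs the first and last segment to times $1$ and $n$.

The *pivots* are $t_0=1$, $t_k=n$, and $t_j=i_{j+1}$ for $0<j<k$. Put $P(S)=\{t_1,\dots,t_{k-1}\}$, so $y^S$ is affine on any interval whose interior misses $P(S)$. Let $H_j$ be $1$ at $t_j$, zero at the other pivots, and linear in between. A perturbation is $y^S+\epsilon\sum_jU_jH_j$. Throughout, the $U_j$ are independent and uniform on $[-1,1]$.

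**Definition 1** (after [1]). *Given a binary TSC $h$, let $frag(S)$ be the probability that a perturbation is not classified as $h(y)$, and let*
$$cost(S)=\alpha\,\|y-y^S\|_2^2+\beta k+\gamma\, frag(S).$$
*The selection is loyal if $h(y^S)=h(y)$. Let $OPT$ be the least cost of a loyal selection. An algorithm has error $\delta$ if it returns a loyal selection of cost at most $OPT+\delta$.*

The implementation in [1] estimates this probability from 10,000 samples and derives $\epsilon$ from the training data. We use the probability itself and treat $\epsilon$ as given.

A *linear* classifier has $h(z)=1$ exactly when $w\cdot z+w_0\ge0$. The *margin* $M(S)$ is $w\cdot y^S+w_0$, negated if $h(y)=0$. The *weight* of pivot $j$ is $a_j=\epsilon|w\cdot H_j|$. For loyal $S$, symmetry gives
$$frag(S)=\Pr\Big[\sum_j a_jU_j>M(S)\Big].\tag{1}$$
The mean classifier has $w=(1,\dots,1)$ and $w_0=0$. With $t_{-1}=0$ and $t_{k+1}=n+1$, its weights are
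$$a_j=\epsilon\,(t_{j+1}-t_{j-1})/2.\tag{2}$$

A *formula* is a CNF with at most three literals per clause and three occurrences per variable. By sparsification [14] and the usual splitting of variables, ETH implies that for some $s>0$, satisfiability of formulas on $N$ variables cannot be decided in time $O(2^{sN})$.

We write $\operatorname{sinc}\theta=\sin\theta/\theta$, and $\pm b$ denotes a quantity of absolute value at most $b$. We use three known results.

* **Three primes.** Let $a\in[1,m]$ be even and $b\in(3m,4m]$ odd. For large $m$, uniformly in $a$ and $b$, there are $\Omega(m^2/\log^3m)$ integer pairs $(u,i)\in(3m,4m]\times[1,m]$ with $u-a$, $u-i$ and $b-i$ all prime. This is a form of Vinogradov's theorem and follows from [15, Corollary 1.7]. That result gives the von Mangoldt weighted count as $(\mathfrak S+o(1))m^2$, where
$$\mathfrak S=\prod_{p\nmid b-a}\big(1+(p-1)^{-3}\big)\prod_{p\mid b-a}\big(1-(p-1)^{-2}\big)>1.$$
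* **Cube slicing** [16]. The density of $\sum a_jU_j$ is at most $1/\|a\|_2$.
* **Esseen's inequality** [17, XVI.3]. Suppose two centred bounded variables have characteristic functions $\phi,\tilde\phi$, and one has density at most $1$. Then for every $T>0$ their distribution functions differ by $O\big(1/T+\int_{-T}^T|\phi(t)-\tilde\phi(t)|\,|t|^{-1}dt\big)$.

## 4. A Lower Bound for Optimal Robust Simplifications

We turn a formula into an interpolation problem, then into a problem of cutting a stick, and finally into a time series. The number $N$ of variables is assumed sufficiently large throughout.

### 4.1. From Formulas to Polynomials: Routing along Primes

**Lemma 1.** *Given a formula on $N$ variables, for some $m=\Theta(\sqrt N)$ and $D=4m$ we can compute in time $2^{O(m)}$ lists $L_1,\dots,L_D$ of integers in $[-2^{13m},2^{13m}]$ such that:*

1. *If the formula is satisfiable, some polynomial $f$ of degree less than $m$ has $f(v)\in L_v$ for all $v$.*
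2. *From any polynomial $f$ of degree less than $2m$ with $f(v)\in L_v$ for all $v$, a satisfying assignment can be read in polynomial time.*

**Proof 1.** Let $m=\lceil C\sqrt N\rceil$ for a large constant $C$. Form a bipartite graph with left nodes $1,\dots,m$ and right nodes $3m+1,\dots,4m$, joining two nodes when their difference is prime. This *prime of the edge* lies in $(2m,4m)$. The edges at a node have distinct primes, so degrees are $O(m/\log m)$.

*Routing.* Spread the variables evenly over the even left nodes, so that each node hosts $O(N/m)$ occurrences. Independently for each clause, choose a uniformly random odd right node. For each occurrence in the clause, choose a uniformly random three-edge walk from the node of the variable to the node of the clause.

By the three primes theorem, an occurrence picks any particular walk with probability $O(\log^3m/m^3)$. A fixed edge $e$ lies on $O(m^2/\log^2m)$ three-edge walks, each available to $O(N/m)$ occurrences. Hence the expected number of chosen walks using $e$ is $O(C^{-2}\log m)$.

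Let $load(e)$ count the traversals of $e$. A clause contributes at most nine, so for large $C$,
$$\mathbb E\,8^{load(e)}\le\exp\big(8^9\cdot O(C^{-2}\log m)\big)<m.$$
Thus $\mathbb E\sum_e8^{load(e)}<m^3$. Each clause has polynomially many choices. The method of conditional expectations therefore finds, in polynomial time, a routing with $2^{load(e)}<m$ on every edge.

*Lists.* Give the traversals of each edge $e$ distinct bit positions in $\{0,\dots,load(e)-1\}$. For a traversal of an edge at node $v$ with prime $p$, an integer $z$ placed at $v$ *displays* the corresponding bit of $z\bmod p$. Let $L_v$ contain the integers with $|z|\le2^{13m}$ whose displayed bits pass these tests:

* consecutive traversals of a walk that meet at $v$ agree;
* for each variable at $v$, the first traversals of its walks agree;
* for each clause at $v$, the last traversals of its walks satisfy it.

If $v$ is not a node there are no tests.

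*Correctness.* Suppose $f$ has degree less than $2m$ and integer values at $1,\dots,D$. By Newton's formula, $(2m)!\,f$ has integer coefficients. So for every prime $p>2m$,
$$f(i+p)\equiv f(i)\pmod p .$$
The two ends of each edge therefore display the same bits for it. If all tests pass, each variable has one value along all its walks, and every clause is satisfied. This proves 2.

For 1, a satisfying assignment prescribes the bits on each edge, and thus a residue below $m$. By the Chinese remainder theorem, choose $f(1),\dots,f(m)$ with the prescribed residues in $[0,2^{8m}]$. This is possible because $\prod_{p\le4m}p\le4^{4m}$. The interpolant
$$f(v)=\sum_{j<m}\Delta^jf(1)\binom{v-1}{j}$$
has integer values, and $|f(v)|\le2^m\cdot2^{8m}\cdot2^{4m}$ for $1\le v\le D$. By the congruence above, it passes the tests at the right nodes as well. □

If some list is empty the formula is unsatisfiable, so we assume none is.

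### 4.2. Testing the Degree: A Quadratic Form

We now study the form that will govern fragility. For $0<\rho\le1$, let $\ell_v=1+\rho v/D$ for $v=0,\dots,D$. Put
$$\chi(t)=\operatorname{sinc}^2(t/2),\qquad \psi(t)=\frac{\chi'(t)}{\chi(t)}=\cot\frac t2-\frac2t,\qquad \phi(t)=\prod_{v=1}^D\chi(\ell_vt)\chi(t).$$
For $x=(x_0,\dots,x_D)$ with $\sum x_v=0$, define
$$F(t)=\sum_{v=0}^Dx_v\psi(\ell_vt),\qquad Q(x)=\frac2\pi\int_0^\infty F(t)^2\,\frac{\phi(t)}{t^2}\,dt.$$
Write $\langle x,g\rangle=\sum_vx_vg(\ell_v)$ and $\omega_r(\ell)=\prod_{i<r}(\ell-\ell_i)$, and let $\|x\|=\max_{r\le D}|\langle x,\omega_r\rangle|$. Since $\langle x,\omega_0\rangle=0$, Newton's divided difference formula gives
$$\langle x,g\rangle=\sum_{r=1}^D\langle x,\omega_r\rangle\; g[\ell_0,\dots,\ell_r].\tag{3}$$

**Lemma 2.** *There is an absolute constant $K$, independent of $\rho$, such that $K^{-m}\|x\|^2\le Q(x)\le4D^2\|x\|^2$.*

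**Proof 2.** *Upper bound.* Fix $t>0$ away from the poles, and let $g(\ell)=\psi(\ell t)$ and $\theta_v=\ell_vt/2$. The expansion $\cot\theta-1/\theta=\sum_{j\ne0}(\theta-j\pi)^{-1}$, summed symmetrically, gives for $r\ge1$
$$g[\ell_0,\dots,\ell_r]=(-t/2)^r\sum_{j\neq0}\prod_{v=0}^r(\theta_v-j\pi)^{-1}.$$
We have $\sqrt{\phi(t)}\le\prod_{v=0}^r|\operatorname{sinc}\theta_v|$ and $t/2\le\theta_v\le t$. Therefore
$$\big|g[\ell_0,\dots,\ell_r]\big|\sqrt{\phi(t)}\le\frac2t\sum_{j\ne0}\prod_{v=0}^r|\operatorname{sinc}(\theta_v-j\pi)|\le\frac2t\min(1,t^2).$$
For the last step, keep only the factors $v=0,1$, apply Cauchy–Schwarz, and use
$$\sum_{j\ne0}\operatorname{sinc}^2(\theta-j\pi)=1-\operatorname{sinc}^2\theta\le\min(1,\theta^2).$$
By (3), $|F(t)|\sqrt{\phi(t)}/t\le2D\|x\|\min(1,t^{-2})$. Squaring and integrating proves the upper bound.

*Lower bound.* Scale so that $\|x\|=1$. Near zero, $F(t)=\sum_{j\text{ odd}}F_jt^j$, where
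$$F_j=-\frac{4\zeta(j+1)}{(2\pi)^{j+1}}\langle x,\ell^j\rangle .$$
By (3) and the mean value theorem for divided differences, $|\langle x,\ell^j\rangle|\le\sum_r\binom jr2^{j-r}\le3^j$. Hence $|F_j|\le1$ for all $j$.

We next find an early coefficient that is not too small. Choose $r$ with $|\langle x,\omega_r\rangle|=1$, and let $\tilde g(u)=\omega_r(\sqrt u)/\sqrt u$. Within complex distance $1/2$ of $[1,4]$, this function is analytic and bounded by $2\cdot5^D$. By Cauchy's estimate, its divided differences of order $j$ on $[1,4]$ are at most $2^{j+1}5^D$ in absolute value.

The polynomial $p$ of degree at most $D$ that interpolates $\tilde g$ at $\ell_0^2,\dots,\ell_D^2$ thus has coefficients of size $2^{O(D)}$, by its Newton form. Also $|\langle x,\ell\,p(\ell^2)\rangle|=|\langle x,\omega_r\rangle|=1$. So $|F_j|\ge K_1^{-D}$ for some $j\le2D+1\le3D$, where $K_1\ge1$ is absolute.

Every coefficient of a polynomial of degree less than $d$ is at most $16^d$ times its $L^2[0,1]$ norm. Indeed, the orthonormal shifted Legendre polynomial of degree $j$ has coefficients at most $\sqrt{2j+1}\,8^j\le16^j$. Apply this to the terms of $F(\tau s)$ of degree below $4D$, with $\tau=1/(3\cdot16^4K_1)$. The remaining terms total at most $2\tau^{4D}$, so
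$$\|F(\tau\,\cdot)\|_{L^2[0,1]}\ge16^{-4D}K_1^{-D}\tau^{3D}-2\tau^{4D}\ge\tau^{4D}.$$
Finally, $\phi(t)/t^2\ge(\operatorname{sinc}1)^{4D}$ on $(0,\tau]$. Thus $Q(x)\ge2^{-O(D)}$. □

Given integers $z_1,\dots,z_D$ in $[-2^{13m},2^{13m}]$, define
$$x_v=(-1)^v\binom Dv z_v\quad(v\ge1),\qquad x_0=-\sum_{v\ge1}x_v.\tag{4}$$
With $W=2^{20m}$ we have $2\sum_{v\ge1}|x_v|\le W$. Let $\deg z$ be the degree of the polynomial of least degree interpolating $z$.

**Lemma 3.** *There is a constant $\rho$, with $1/\rho$ an integer, such that $Q(x)\le\rho^{5m}$ if $\deg z<m$, and $Q(x)\ge2\rho^{5m}$ if $\deg z\ge2m$.*

**Proof 3.** For $1\le r\le D$ we have $\langle x,\omega_r\rangle=\rho^r(r!/D^r)M_r$, where $e^{-D}\le r!/D^r\le1$ and
$$M_r=\sum_vx_v\binom vr=(-1)^D\binom Dr\nabla^{D-r}z_D .$$
Here $\nabla$ is the backward difference. Each $M_r$ is an integer with $|M_r|\le2^DW=2^{24m}$. By Newton's backward formula, $\deg z<d$ exactly when $M_r=0$ for all $1\le r\le D-d$.

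If $\deg z<m$, then $\|x\|\le2^{24m}\rho^{3m}$, and Lemma 2 gives $Q(x)\le2^{54m}\rho^{6m}$. If $\deg z\ge2m$, then $\|x\|\ge e^{-4m}\rho^{2m}$, and so $Q(x)\ge(e^8K)^{-m}\rho^{4m}$. Take $1/\rho\ge\max(2^{54},2e^8K)$. □

We fix this $\rho$ and put $\eta=\rho^{5m}/W^3$ and $\Gamma=\eta^2\rho^{5m}$. Both are $2^{-\Theta(m)}$.

### 4.3. From Polynomials to Cuts

Take a stick made of $D$ consecutive blocks, where block $v$ has length $\ell_v+1$. Its total length $\Lambda$ lies in $[2D,3D]$. There are two kinds of *candidate cuts*:

* the $D-1$ boundaries between blocks;
* for each $v$ and each $z_v\in L_v$, the point at distance $\ell_v+\eta x_v$ from the left end of block $v$, with $x_v$ as in (4).

There are at most $W$ candidates. Their positions are multiples of $\eta\rho/D$, at least $\eta$ apart, and at least $1/2$ from the ends of the stick.

Let $V_1,V_2,\dots$ be independent copies of $(U_1+U_2)/2$, which has variance $1/6$ and characteristic function $\chi$. For a set $X$ of cuts, let
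$$Z_X=\sum_j(\text{length of piece }j)\,V_j,\qquad G(X)=\mathbb E|Z_X|^3.$$
Call $X$ *proper* if it contains all boundaries and exactly one cut inside each block. A proper set determines $z$ and $x$. We compute $G(X)$ for such sets.

The pieces have lengths $g_j+\eta d_j$, where $(g_{2v-1},g_{2v})=(\ell_v,1)$ and $(d_{2v-1},d_{2v})=(x_v,-x_v)$. Put $Z=\sum g_jV_j$ and $Y=\sum d_jV_j$, so $|Y|\le W$. The second derivative of $|\cdot|^3$ is $6$-Lipschitz, so
$$G(X)=\mathbb E|Z|^3+3\eta\,\mathbb E[Z|Z|Y]+3\eta^2\,\mathbb E[|Z|Y^2]\pm(\eta W)^3.$$
Define
$$B_{ij}=\frac2\pi\int_0^\infty\psi(g_it)\psi(g_jt)\frac{\phi(t)}{t^2}\,dt,$$
so that $\sum_{i,j}d_id_jB_{ij}=Q(x)$. Since $\psi(t)^2\chi(t)=\operatorname{sinc}'(t/2)^2$, the integrands are bounded by $\min(1,t^{-2})$.

Now use $|Z|=\frac2\pi\int_0^\infty(1-\cos tZ)\,t^{-2}dt$ and $\mathbb E[V_je^{\mathrm isV_j}]=-\mathrm i\chi'(s)$. They give $\mathbb E[|Z|V_iV_j]=B_{ij}$ whenever $i\ne j$. Therefore
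$$G(X)=\mathbb E|Z|^3+\sum_{v=1}^Du_v(x_v)+3\eta^2Q(x)\pm(\eta W)^3,\tag{5}$$
where
$$u_v(x_v)=\sum_{j\in\{2v-1,2v\}}\Big(3\eta d_j\,\mathbb E[Z|Z|V_j]+3\eta^2d_j^2\big(\mathbb E[|Z|V_j^2]-B_{jj}\big)\Big).$$
This term depends only on the cut in block $v$, and it is $O(D^2\eta W)=o(1)$.

We cancel it with prices. A boundary has price $-1$, and a cut inside block $v$ has price $1/24-u_v(x_v)$. Let $\Phi(X)$ be $G(X)$ plus the prices of the cuts in $X$, and let $\Phi^*$ be its minimum over all sets of candidates.

For $R\ge W$, the prices can be computed to within $1/R$ in time polynomial in $R$. For the expectations, round the $V_j$ to a fine grid and convolve, using that the $g_j$ are multiples of $\rho/D$. For $B_{jj}$, use a truncated Riemann sum, since the integrand is $O(D)$-Lipschitz.

**Lemma 4.** *Every $X$ with $\Phi(X)<\Phi^*+\Gamma$ is proper. If the formula is satisfiable, it also has $\deg z<2m$.*

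**Proof 4.** We first bound the gain from splitting a piece into lengths $a\le b$. Let $Z'$ be the contribution of the other pieces, and put $Y_1=Z'+(a+b)V$ and $Y_2=Z'+(a+b)V'$ with fresh copies $V,V'$. With $\lambda=2a/(a+b)\le1$,
$$Z'+aV+bV'=\lambda\,\frac{Y_1+Y_2}2+(1-\lambda)Y_2.$$
Use convexity and Clarkson's inequality $|\frac{s+t}2|^3+|\frac{s-t}2|^3\le\frac{|s|^3+|t|^3}2$. They show that the split lowers $G$ by at least
$$\frac{a(a+b)^2}4\,\mathbb E|V-V'|^3\ \ge\ \frac{a(a+b)^2}{24},$$
because $\mathbb E|V-V'|^3\ge3^{-3/2}>1/6$.

An improper set can now be improved by more than $\Gamma$:

* If a boundary is missing, adding it lowers $\Phi$ by at least $1$.
* If all boundaries are present and some block is uncut, add a cut in it. Here $a\ge1/2$ and $a+b\ge2$, so $\Phi$ drops by at least $1/12-1/24-o(1)$.
* If a block has two or more cuts, remove one of two adjacent ones. This merges a piece of length at most $\eta W$ into its neighbour. Under the natural coupling $Z_X$ changes by at most $2\eta W$, so $G$ changes by at most $6\Lambda^2\eta W=o(1)$. Thus $\Phi$ drops by at least $1/24-o(1)$.

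For proper sets, (5) gives $\Phi(X)=\text{const}+3\eta^2Q(x)\pm\Gamma$. If the formula is satisfiable, Lemma 1 supplies a proper set with $\deg z<m$. By Lemma 3, any proper set with $\deg z\ge2m$ is worse by at least $3\Gamma-2\Gamma=\Gamma$. □

### 4.4. From Cuts to Time Series: A Tent and Spikes

Fix positive rationals $\alpha,\beta,\gamma,\epsilon$, on which constants may now depend, and let $h$ be the mean classifier. Dividing the cost by $\beta$ and multiplying all values by $\sqrt{\alpha/\beta}$, we may assume $\alpha=\beta=1$. Put
$$\nu=\frac{\gamma}{24\Lambda^3},\qquad R_0=\frac D{\eta\rho}\Big\lceil\frac{W^2}{\nu\Gamma}\Big\rceil=2^{O(m)}.$$
Let $R$ be any positive multiple of $R_0$. Then $R\ge W^2$ and $W/R=o(\nu\Gamma)$.

Let the candidates have positions $\xi_1,\dots,\xi_I$ and prices $c_1,\dots,c_I$, and set $\xi_0=c_0=0$. With $A=\Lambda R^4$, the time series has length $n=3A-1$ and values
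$$y_t=2\epsilon\max\Big(0,\,1-\frac{|t-A|}{A}\Big)+\sum_{i=0}^Iq_i\,[t=s_i],$$
where
$$s_i=2A+R^4\xi_i,\qquad q_i>0,\qquad q_i^2=3-\nu c_i+O(1/R).$$
It consists of one tent followed by isolated spikes on a zero baseline. We choose the $q_i$ to be multiples of $1/R$ in the original units. In those units the values are bounded rationals with $O(\log n)$ bits, computable in time polynomial in $R$.

The *triple* of spike $i$ is $\{s_i-1,s_i,s_i+1\}$. Drawing a spike costs three segments and omitting it costs $q_i^2$, so the net price of drawing it is about $\nu c_i$.

Call $S$ *regular of type $X$* if $P(S)$ consists of the triples of the spikes in $X\cup\{0\}$ and one point within $2R^3$ of $A$. The tent is there to make fragility proportional to $G$.

**Lemma 5.** *If $S$ is loyal and regular of type $X$, with squared error $O(W)$, then $\gamma\,frag(S)=\nu G(X)+O(1/R)$.*

**Proof 5.** By (2), the weights divided by $\epsilon$ are as follows:

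* the first three are $A/2$, $A$ and $A/2$, up to $O(R^3)$;
* the top of each drawn spike has weight $1$;
* a piece of length $g$ gives two weights $(R^4g-1)/2$.

The tent sums to $2\epsilon A$. By Cauchy–Schwarz, $M(S)=2\epsilon A+O(W+\sqrt{nW})=2\epsilon A+O(R^3)$. Hence, pointwise,
$$\frac1\epsilon\Big(\sum_j a_jU_j-M(S)\Big)=R^4Z_X-T+O(R^3),$$
where $T=\frac A2(1-U_0)+A(1-U_1)+\frac A2(1-U_2)$ is independent of $Z_X$. The density of $T$ is at most $1/(2A)$, so dropping the last term changes (1) by $O(1/R)$.

For $0\le s\le A$, the volume of a simplex gives $\Pr[T<s]=s^3/(12A^3)$. Since $|R^4Z_X|\le A$ and $Z_X$ is symmetric,
$$\Pr[T<R^4Z_X]=\frac{\mathbb E\max(Z_X,0)^3}{12\Lambda^3}=\frac{G(X)}{24\Lambda^3}.\qquad\square$$

Put $C_0=5+\sum_{i=1}^I(3-\nu c_i)=O(W)$. Given $X$, select $1$, $A$, $n$ and the triples of $X\cup\{0\}$. This reproduces $y$ except for the omitted spikes, and it is loyal because all values are nonnegative. By Lemma 5 its cost is $C_0+\nu\Phi(X)+O(W/R)$.

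Cutting only at the boundaries gives pieces of length at most $3$, so $\Phi^*\le\Lambda\,\mathbb EZ_X^2\le\Lambda^2/2$. Thus
$$OPT\le C_0+\nu\Phi^*+O(W/R)\le C_0+o(1).\tag{6}$$
It remains to exclude all other kinds of selections.

**Lemma 6.** *Every loyal $S$ with $cost(S)\le C_0+0.1$ is regular of some type $X$, and $cost(S)\ge C_0+\nu\Phi(X)-O(W/R)$.*

**Proof 6.** Write $P=P(S)$ and $e=y-y^S$. The windows $J_i=[s_i-R,s_i+R]$ are disjoint. Let $E_i=\sum_{t\in J_i}e_t^2$, and charge window $i$ the amount $\kappa_i=|P\cap J_i|+E_i$. We have two local bounds.

(a) Suppose $P$ misses $(s_i,s_i+R)$ or $(s_i-R,s_i)$. On the corresponding closed interval, $e$ is an affine function plus a spike of height $q_i$ at an endpoint. Least squares on $R+1$ equally spaced points gives
$$E_i\ge q_i^2\Big(1-\frac1{R+1}-\frac{3R}{(R+1)(R+2)}\Big)\ge3-\nu c_i-O(1/R).$$

(b) Suppose a point $t$ of the triple is not in $P$. Then $e$ and $y$ have the same second difference at $t$. Its absolute value is $q_i$ for $t=s_i\pm1$, and $2q_i-O(1/A)$ for $t=s_i$. By Cauchy–Schwarz, $E_i$ is at least a sixth of its square. So $E_i\ge1/2-o(1)$, and $E_i\ge2-o(1)$ if $t=s_i$.

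Call a window *empty* if it misses $P$, *full* if it meets $P$ exactly in its triple, and *bad* otherwise. An empty window has $\kappa_i\ge3-\nu c_i-O(1/R)$ by (a). A full one has $\kappa_i\ge3$. A bad one has $\kappa_i\ge3.5-o(1)$:

* with one pivot, use (a);
* with two pivots, use (a) if $s_i\in P$ and (b) otherwise;
* with three pivots, use (b);
* with four or more, the count alone suffices.

Let $P_{out}$ be the part of $P$ outside the windows. Since $k=|P|+1$, summing the charges gives
$$\|e\|_2^2+k\ge C_0+(|P_{out}|-1)+0.3\cdot\#\text{bad}+\nu\sum_{i\text{ full}}c_i-O(W/R).\tag{7}$$
Only boundaries have negative prices, so the price term is at least $-\nu D=-o(1)$.

Next, $P$ has a point within $2R^3$ of each $t^*\in\{A,2A\}$. Otherwise $y^S$ is affine on that range, and for $j=1,\dots,R^3$,
$$|e_{t^*-j-R^3}-e_{t^*-j}-e_{t^*+j}+e_{t^*+j+R^3}|\ge2\epsilon R^3/A.$$
These quadruples of times are disjoint. So $\|e\|_2^2\ge\epsilon^2R^9/A^2=\epsilon^2R/\Lambda^2$, which exceeds $C_0+0.1$.

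The pivot near $A$ lies in $P_{out}$. By (7) it is the only such pivot, and no window is bad. The pivot near $2A$ must then lie in $J_0$, so $J_0$ is full. Thus $S$ is regular, and (7) with Lemma 5 gives the bound on its cost. □

**Theorem 7.** *Assume ETH, and fix positive rationals $\alpha,\beta,\gamma,\epsilon$. For the mean classifier, on series of bounded values with $O(\log n)$ bits, there is no algorithm that achieves*

1. *any requested error $\delta$ in time $(n/\delta)^{o(\log(1/\delta))}$;*
2. *error $1/n$, and in particular the exact optimum, in time $n^{o(\log n)}$; or*
3. *error $2^{-\omega(\sqrt{\log n})}$ in polynomial time.*

**Proof 7.** Let $\delta_0=\nu\Gamma/2=2^{-\Theta(\sqrt N)}$, and suppose the formula is satisfiable. By (6) and Lemma 6, any solution with error $\delta_0$ is regular of a type $X$ with
$$\Phi(X)\le\Phi^*+\Gamma/2+O\big(W/(\nu R)\big)<\Phi^*+\Gamma.$$
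Lemmas 4 and 1 then give a satisfying assignment. So we can decide satisfiability by decoding the output and checking the assignment.

With $R=R_0$ we have $n=2^{O(\sqrt N)}$ and $1/n=o(\delta_0)$. An algorithm as in 1 or 2 would decide satisfiability in time $2^{o(N)}$.

For 3, fix any $s>0$ and let $R$ be the least multiple of $R_0$ above $2^{sN}$. For large $N$ we have $2^{sN}\le n\le2^{5sN}$, and the promised error is $o(\delta_0)$. Satisfiability would be decided in time $2^{O(sN)}$ with $s$ arbitrarily small, contradicting ETH. □

The optimal simplifications of these instances have only $6D+2=O(\log n)$ segments. Trying all selections of that size therefore already achieves the best possible order of exponent in part 2.

## 5. A Matching Algorithm for Linear Classifiers

To place fragility inside a dynamic program, we summarize the pivot weights by $O(\log(1/\delta))$ numbers that can be updated one pivot at a time.

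### 5.1. Signatures

Let $\delta\le1/2$ be a power of two, and let $B=40\log_2(1/\delta)$. Given scales $\sigma,\theta$ and at most $n$ weights $a_j$, put $b_j=a_j/\sigma$. Call $j$ *heavy* if $b_j>\theta$, and *light* otherwise. The *signature* consists of:

* the list of values $\lfloor b_j/\delta^3\rfloor$ for heavy $j$;
* the number of $j$ with $b_j>\theta/2$;
* for $r=1,\dots,B$, the sum of $(b_j/\theta)^{2r}$ over light $j$, with each term rounded down to a multiple of $\delta^2/n$ if $r=1$, and of $\delta^8$ otherwise.

**Lemma 8.** *Suppose $0<\sigma\le\|a\|_2\le2\sigma$, and $\theta$ is the least power of two in $[\delta,2]$ that leaves at most $B$ heavy indices. If $\tilde a$ has the same signature, the distribution functions of $\sum a_jU_j$ and $\sum\tilde a_jU_j$ differ by $O(\delta)$.*

**Proof 8.** Scale so that $\sigma=1$. Let $p_r,\tilde p_r$ be the unrounded light sums. Then $p_1\le4/\delta^2$ and $|p_1-\tilde p_1|\le\delta^2$, so all $p_r$ and $\tilde p_r$ are at most $5/\delta^2$.

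For $r\ge2$, rounding a term $s^{2r}$ with $s\le1$ loses at most $\min(\delta^8,s^4)\le\delta^4s^2$. Hence $|p_r-\tilde p_r|\le5\delta^2$ for all $r\le B$.

Consider the two characteristic functions at $|t|\le1/\theta$. Their heavy factors differ by at most $B\delta^3|t|$. The light factor for $a$ is
$$\exp\Big(-\sum_{r\ge1}\frac{\zeta(2r)}{r\pi^{2r}}(\theta t)^{2r}p_r\Big),$$
and likewise for $\tilde a$. The coefficient of index $r$ is at most $6^{-r}$, and $(\theta t)^{2r}\le2|t|$. So the light factors differ by $O(\delta^2+6^{-B}\delta^{-2})|t|$, and the total difference is $O(\delta^2|t|)$.

If $1/\theta<|t|\le1/\delta$, then $\theta>\delta$. By minimality of $\theta$, more than $B$ weights exceed $\theta/2$, in both sequences. Both characteristic functions are then at most $0.96^B\le\delta^2\le2\delta^2|t|$ in absolute value.

Cube slicing and Esseen's inequality with $T=1/\delta$ finish the proof. □

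### 5.2. Dynamic Programming over Signatures

**Theorem 9.** *Given a rational linear classifier, a series $y$, rationals $\alpha,\beta,\gamma\ge0$ and $\epsilon>0$, and $0<\delta\le1/2$, we can find a loyal selection of cost at most $OPT+\delta(\beta+\gamma)$. The running time is $(1/\delta)^{O(\log(1/\delta))}$ times a polynomial in the input size. If $\gamma=0$, it is polynomial in the input size and $1/\delta$.*

**Proof 9.** Selecting every point is loyal, so $OPT\le n(\beta+\gamma)$. We may thus assume $\beta+\gamma>0$. One-segment selections are tried directly.

Guess $\sigma$ and $\theta$ satisfying Lemma 8 for an optimal selection $S^*$. A weight depends on at most three consecutive pivots, so it has $O(n^3)$ possible values. It suffices to try for $\sigma$ each nonzero value times $2^i$, for $0\le i\le\log_2n$.

Build selections from left to right. A segment is determined by two selected points and accounts for the times in $(t_{j-1},t_j]$, with the first segment also accounting for time $1$. For the first and last segment we try every choice of the outer selected point. Squared error and margin are sums over segments, apart from the constant term of the margin.

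Round each segment's contribution to $\alpha\|y-y^S\|_2^2+\beta k$ down to a multiple of $\delta(\beta+\gamma)/n$. A state records:

* the last two pivots;
* the total rounded cost;
* the signature of the weights determined so far.

For each state, keep a partial selection of largest exact margin. Discard states with rounded cost above $n(\beta+\gamma)$, more than $B$ heavy indices, a heavy entry above $2/\delta^3$, or a light sum above $4/\delta^2$. No prefix of $S^*$ has such a state. The number of remaining states is $n^{O(1)}(1/\delta)^{O(B)}$.

By induction, the program produces a selection $S$ with the same rounded cost and signature as $S^*$, and with $M(S)\ge M(S^*)$. So $S$ is loyal. By (1) and Lemma 8, $cost(S)\le OPT+O(\delta)(\beta+\gamma)$. The case where all weights of $S^*$ vanish is handled by one more run that allows only zero weights, where loyal selections have fragility zero.

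Finally, estimate the fragility of every loyal candidate with a nonzero weight. Round each $a_jU_j$ to a multiple of $\delta\max_ja_j/n$ and convolve. This takes time polynomial in the input size and $1/\delta$, and by the density bound its error is $O(\delta)$. Return the loyal candidate of least estimated cost, and rescale $\delta$ by a constant. If $\gamma=0$, omit the signatures. □

For fixed balancing factors, Theorem 9 gives error $1/n$ in time $n^{O(\log n)}$ on inputs of polynomial size. It also gives error $2^{-C\sqrt{\log n}}$ in polynomial time for every constant $C$. All three parts of Theorem 7 are therefore tight for approximation.

## 6. Conclusions and Future Work

Under ETH, the gap condition of [1] cannot simply be removed, even for the classifier that tests the sign of the mean. For linear classifiers, robustness can be put inside the dynamic program at a cost of $(1/\delta)^{\Theta(\log(1/\delta))}$, and no other method improves the order of that exponent.

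These results are asymptotic, and the constants in the reduction are large. They concern exact fragility, and they do not rule out good performance on short series with a fixed sample of perturbations.

Three questions remain. Exact optimization for the mean classifier may be harder than $n^{\Theta(\log n)}$, since our upper bound is only for approximation. Our proof uses uniform perturbations, and the answer may differ for Gaussian ones, where fragility depends only on the margin and the variance. It would also be useful to know whether hard instances survive when noise is added to the series.
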